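# Three Disputed Goods Suffice: A $\Delta_2^P$ Dichotomy for the Existence of Additive Maximin Share Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

An allocation of indivisible goods that gives every agent her maximin share (MMS) need not exist. Gupta and Seetharaman recently proved that deciding whether one exists is $\Delta_2^P$-complete for five additive agents, and de Haan has reported the same for four agents with three distinct valuations.

We determine exactly how much disagreement this hardness requires. Call a good *disputed* if two agents value it differently. For additive valuations, every fixed list of multiplicities of agent types, and every fixed bound on the number of disputed goods, we show that either an MMS allocation always exists or deciding its existence is $\Delta_2^P$-complete. The boundary is explicit. In particular, an MMS allocation always exists when at most two goods are disputed, whereas three disputed goods give $\Delta_2^P$-completeness for every fixed number $n\ge3$ of agents. For $n\ge 4$, two types suffice. With unary values and unrestricted $n$, the problem is $\Theta_2^P$-complete, again for two types and three disputed goods. These results also hold for chores.

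For goods, each hard case of the dichotomy remains $\Delta_2^P$-complete for $\alpha$-MMS allocations, for every fixed rational $\alpha<1$ sufficiently close to $1$. Finally, for each fixed $n$ and rational $\alpha\in(0,1]$, with no restriction on types or disputed goods, the existence of an $\alpha$-MMS allocation is either guaranteed or co-NP-hard to decide.

## 1 Introduction

The *maximin share* of Budish [Bud11] is a standard measure of what an agent may claim when indivisible items are divided. Let $N=[n]$ be a set of agents and $M$ a set of items, and let agent $i$ have an additive valuation $v_i$. Her maximin share is
$$
\mathrm{MMS}_i=\max_{(P_1,\dots,P_n)}\ \min_{j\in[n]}v_i(P_j),
$$
where the maximum ranges over the partitions of $M$ into $n$ bundles. The items are *goods* if all values are nonnegative, and *chores* if all values are nonpositive. A partition $(A_1,\dots,A_n)$ is an *MMS allocation* if $v_i(A_i)\ge \mathrm{MMS}_i$ for every $i$. For goods, it is an *$\alpha$-MMS allocation* if $v_i(A_i)\ge\alpha\,\mathrm{MMS}_i$ for every $i$.

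Kurokawa, Procaccia, and Wang [KPW18] showed that MMS allocations can fail to exist. Bouveret and Lemaître [BL16] asked for the complexity of deciding existence, and Lonc and Truszczynski [LT20] placed the problem in $\Delta_2^P=\mathsf P^{\mathsf{NP}}$. Gupta and Seetharaman [GS26] proved the matching lower bound with five agents. They also proved co-NP-hardness for three agents who agree on all but nine goods, and strong co-NP-hardness for two agent types. According to [GS26], a preliminary manuscript of de Haan [dH26] reports $\Delta_2^P$-completeness for four agents of three types, and $\Theta_2^P$-completeness for unary values and unrestricted $n$.

Identical agents always have an MMS allocation, so the difficulty must come from disagreement. The $\Delta_2^P$-hardness proof of [GS26] uses a great deal of it: four types play four different roles, and they disagree on an unbounded number of goods. We ask how many agents must disagree, and on how many goods, and we answer both questions exactly.

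### 1.1 Our contributions

A *type* is a maximal set of agents with the same valuation. The *profile* $\mathbf n$ of an instance is the multiset of the sizes of its types. An item is *disputed* if two agents value it differently.

A profile is *degenerate* if some type has at least $n-1$ agents. For any other profile, let $s(\mathbf n)$ be the smallest size of a union of types that contains at least two agents. Thus $s(\mathbf n)=2$ if at least two types are singletons. Otherwise, $s(\mathbf n)$ is the smallest type size other than $1$.

**Theorem 1.1.** *Fix a profile $\mathbf n$ and an integer $d\ge0$. Consider additive goods instances with profile $\mathbf n$, at most $d$ disputed goods, and values written in binary.*

1. *If $\mathbf n$ is degenerate or $d\le s(\mathbf n)$, then every such instance has an MMS allocation.*
2. *In every other case, deciding whether an MMS allocation exists is $\Delta_2^P$-complete.*

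The degenerate case is well known [FST21, Proposition 7]. The smallest hard cases are the following.

**Corollary 1.2.** *Every additive goods instance with at most two disputed goods has an MMS allocation. For every fixed $n\ge3$, deciding existence is $\Delta_2^P$-complete even if only three goods are disputed and any two agents' integer values for a good differ by at most $5$. For $n\ge4$, this holds with two types, one of which has only two agents.*

None of the following can be lowered: three agents, three disputed goods, two types, or four agents when there are two types. The same small disagreement also gives the full complexity of the unary problem.

**Theorem 1.3.** *For additive goods with unary values and $n$ part of the input, deciding whether an MMS allocation exists is $\Theta_2^P$-complete, even for profile $(2,n-2)$ and three disputed goods.*

Here $n$ has to grow, since dynamic programming solves the unary problem in polynomial time for fixed $n$. Next, the hardness in Theorem 1.1 survives if the agents ask for slightly less than their shares.

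**Theorem 1.4.** *For every pair $(\mathbf n,d)$ in part 2 of Theorem 1.1, there is a constant $\alpha_0<1$ such that, for every fixed rational $\alpha\in[\alpha_0,1]$, deciding whether such an instance has an $\alpha$-MMS allocation is $\Delta_2^P$-complete.*

Our $\alpha_0$ is very close to $1$. A weaker form of hardness holds for every $\alpha$ at which the question is nontrivial.

**Theorem 1.5.** *Fix $n$ and a rational $\alpha\in(0,1]$. Either every additive goods instance with $n$ agents has an $\alpha$-MMS allocation, or deciding whether such an instance (with binary values) has one is co-NP-hard.*

By the examples of [FST21] and [EG26], the second alternative holds for $n=3$ and $\alpha>39/40$, and for $n=4$ and $\alpha>20/21$.

**Theorem 1.6.** *Theorem 1.1, Corollary 1.2, and Theorem 1.3 also hold for additive chores.*

| Setting | Earlier work | This paper |
|---|---|---|
| Fixed $n$ | $\Delta_2^P$-complete for five agents [GS26], and for four agents of three types [dH26] | Every profile and every $d$ classified |
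| Few disputed goods | co-NP-hard with at most nine [GS26] | $\Delta_2^P$-complete with three, existence with two |
| Two types, fixed $n$ | NP-hard for five agents [GS26] | $\Delta_2^P$-complete for every $n\ge4$ |
| Unary values | $\Theta_2^P$-complete [dH26], co-NP-hard for two types [GS26] | $\Theta_2^P$-complete for two types and three disputed goods |

*Table 1: Deciding the existence of an exact MMS allocation under additive valuations.*

**Structure of the paper.** Sections 2–4 contain an overview, related work, and preliminaries. Section 5 proves the existence part of the dichotomy. Section 6 develops the no-instances used in the hardness proofs of Sections 7 and 8. Section 9 treats approximate shares, and Section 10 treats chores.

## 2 Technical overview

As in [KPW18, FST21, GS26], our valuations are small perturbations of a large common weight function, so that only partitions into bundles of equal weight matter. From [GS26] we also take the idea of letting a maximin share record the optimum of a lexicographic problem. In their reduction, one agent's valuation tests feasibility and another's tests optimality. We cannot divide the work in this way, because our agents agree on all but a constant number of goods. The common part of the valuations must carry the whole computation.

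**Patterns.** We first describe an obstruction to MMS allocations abstractly. A *pattern* lists two or three *templates*. Each template says where the disputed goods go and how much the rest of each bundle is worth, except for one bundle, the *reservoir*, which every agent will accept. If agents compute their shares from these templates, then no template satisfies everybody.

**Programmable cores.** We then construct weights whose equal-weight partitions correspond to the solutions of any given system of $0/1$ equations. Each solution selects a template, and unused goods go to the reservoir. This construction replaces the fixed counterexamples used in [GS26].

**Hardness.** The system simulates a $\mathsf P^{\mathsf{NP}}$ computation. A higher score allows all bundles other than the reservoir to be raised together, so only maximum-score solutions are relevant to any agent. If the computation rejects, these solutions can select every template, and the obstruction applies. If it accepts, they can select only the first template, which puts all disputed goods in the reservoir and then satisfies everybody.

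**Unary values and approximate shares.** With many bundles, each bundle takes part in only constantly many constraints. A Vandermonde argument then replaces all constraints by constantly many, which makes the weights polynomial. For $\alpha<1$, we use a core of constant size with one extra template, in which two agents are on the verge of receiving an $\alpha$ fraction of their shares.

## 3 Other Related Work

Exact MMS allocations exist when there are few items beyond the number of agents [FST21, Fei26], and for personalized bivalued valuations [Zha26]. Our existence result restricts neither the number of items nor the number of distinct values. For comparison, the nine-good counterexample of [FST21] has six disputed goods. Counterexamples with two types appear in [KPW18, FST21, EG26, FG26b], and Garg and Shahkar [GaS25] give approximation guarantees for few types.

Feige and Grinberg [FG26a] show that, for each fixed $\alpha<1$, an $\alpha$-MMS allocation of additive goods always exists once $n$ is large enough. Hence the constant $\alpha_0$ of Theorem 1.4 must depend on the profile. Our description of [dH26] relies on the account in [GS26].

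## 4 Preliminaries

**Valuations.** All valuations are additive. Inputs have integer values, and rational values are cleared by a common factor. A *signed* instance may have values of both signs. Every partition has $n$ bundles. An agent *accepts* a bundle that is worth at least her share, and her *witness* is a partition all of whose bundles she accepts. Since $\mathrm{MMS}_i\le v_i(M)/n$, every agent accepts her favorite bundle in any partition.

The next lemma is the padding argument by which [GS26] pass from goods to chores. We use it with both signs.

**Lemma 4.1.** *Take a signed instance with $m$ items, let $R=\max_i\sum_g|v_i(g)|$, and let $Q=\pm(2R+1)$. Add $(n-1)m$ items of value zero, and then add $Q$ to every value of every item. Call a partition even if each bundle has $m$ items.*

1. *Every original partition extends to an even partition. In an even partition, each bundle is worth $mQ$ plus the old value of its original items.*
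2. *Every other partition has a bundle worth less than $mQ-R$ to every agent.*
3. *The new instance has an MMS allocation if and only if the original one does.*

*All new values are positive if $Q>0$ and negative if $Q<0$. The types, the disputed items, and the differences between agents' values are unchanged.*

*Proof.* Part 1 and the final assertions are immediate. An uneven partition has a bundle with fewer than $m$ items and a bundle with more than $m$ items. One of these is worth at most $mQ-|Q|+R<mQ-R$ to everyone, which proves part 2. All bundles of even partitions are worth at least $mQ-R$. Hence all witnesses are even, every share changes by exactly $mQ$, and every MMS allocation is even. Part 3 follows. ∎

**Complexity classes.** The class $\Delta_2^P$ consists of the languages decidable in polynomial time with a SAT oracle. Its subclass $\Theta_2^P$ allows only logarithmically many queries. The binary, exact case of the following bound is due to [LT20].

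**Proposition 4.2.** *Deciding whether an MMS allocation, or an $\alpha$-MMS allocation for a fixed rational $\alpha$, exists is in $\Delta_2^P$. For unary values, it is in $\Theta_2^P$.*

*Proof.* Let $R$ be as above. It is an NP question whether there are integers $\theta_i\in[-R,R]$ with $\sum_i\theta_i\ge t$, together with partitions certifying $\mathrm{MMS}_i\ge\theta_i$. Binary search finds the largest such $t$, namely $\sum_i\mathrm{MMS}_i$, with $O(\log(nR+2))$ queries. For this $t$, every certificate has $\theta_i=\mathrm{MMS}_i$ for all $i$. One more query asks for such a certificate together with an allocation meeting the thresholds $\theta_i$, or $\alpha\theta_i$. ∎

## 5 Existence with few disputed items

**Lemma 5.1.** *A signed instance has an MMS allocation if its profile $\mathbf n$ is degenerate or it has at most $s(\mathbf n)$ disputed items.*

*Proof.* If $n-1$ agents have the same valuation, take their witness and let the remaining agent choose first.

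Now let $\mathbf n$ be nondegenerate and write $s=s(\mathbf n)$. Call a bundle *clean* if it has no disputed item, and *dirty* otherwise. All agents agree on the value of a clean bundle, and every partition has at most $s$ dirty bundles. Let $i$ be an agent with the largest share, and let $i'$ have the largest share among the others. Let $P$ and $P'$ be their respective witnesses. Everyone accepts the clean bundles of $P$, and everyone except possibly $i$ accepts the clean bundles of $P'$.

If the type of $i$ has at least as many agents as $P$ has dirty bundles, give these bundles to agents of that type and distribute the rest arbitrarily.

If $i'$ has a different type from $i$, and this type has at least as many agents as $P'$ has dirty bundles, let $i$ choose first from $P'$. Give the remaining dirty bundles to agents of the type of $i'$, and distribute the rest arbitrarily.

Suppose that neither case applies. Every type with at least two agents has at least $s$ agents, so both $i$ and $i'$ form singleton types. Hence $s=2$, there are exactly two disputed items $g$ and $h$, and both partitions separate them. Denote the dirty bundles by $P_g,P_h$ and $P'_g,P'_h$.

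Compare the common values of the clean sets $P_g\setminus\{g\}$ and $P'_g\setminus\{g\}$. If the first is at least the second, then $i'$ accepts $P_g$. Give it to her, give $P_h$ to $i$, and give the clean bundles of $P$ to the others. Otherwise, $i$ accepts $P'_g$. Give it to her, give $P'_h$ to $i'$, and give the clean bundles of $P'$ to the others. ∎

## 6 No-instances: patterns and programmable cores

From now on, bundles are indexed by *positions* $0,1,\dots,n-1$. Position $0$ is the *reservoir*, and the others are *regular*. Later sections use only Lemma 6.1 and Proposition 6.3.

### 6.1 Patterns

A *pattern* consists of a set $D$ of items, an additive integer function $\beta_i$ on $D$ for each agent $i$, and *templates* $k=1,\dots,\kappa$. Template $k$ has a map $\pi_k:D\to\{0,\dots,n-1\}$ and integer *offsets* $o_k(1),\dots,o_k(n-1)$. For each regular position $j$, define
$$
U_i(k,j)=o_k(j)+\beta_i\bigl(\pi_k^{-1}(j)\bigr),
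\qquad\text{and let}\qquad
\mu_i=\max_{k\in[\kappa]}\ \min_{j\in[n-1]}U_i(k,j).
$$
We number the agents so that $\mu_1\le\dots\le\mu_n$.

**Lemma 6.1.** *For every nondegenerate profile $\mathbf n$, there is a pattern with $|D|=s(\mathbf n)+1$ and $\kappa\le3$ whose functions $\beta_i$ have profile $\mathbf n$ and which has the following properties.*

- **[P1]** *The map $\pi_1$ is identically $0$, and $\min_j o_1(j)=0$.*
- **[P2]** *For no template $k$ are there distinct agents $i_1,\dots,i_{n-1}$ with $U_{i_j}(k,j)\ge\mu_{i_j}$ for all $j$.*
- **[P3]** *If $\mu_i\le\mu_2$, then exactly one template $k$ attains the maximum defining $\mu_i$. For this template, $U_i(k,j)=\mu_i$ exactly when $j\in\{1,2\}$.*

*Proof.* Suppose first that $n=3$, so that $\mathbf n=(1,1,1)$. On $D=\{g_1,g_2,g_3\}$, let
$$
\beta_1=(0,0,0),\qquad\beta_2=(2,2,0),\qquad\beta_3=(4,4,5).
$$
The table gives the items and the offset of each regular position. Unlisted items go to the reservoir.

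| $k$ | Position 1 | Position 2 | $U_1(k,\cdot)$ | $U_2(k,\cdot)$ | $U_3(k,\cdot)$ |
|---|---|---|---|---|---|
| 1 | $\emptyset,\ 0$ | $\emptyset,\ 0$ | $(0,0)$ | $(0,0)$ | $(0,0)$ |
| 2 | $\{g_1\},\ -1$ | $\{g_2\},\ -1$ | $(-1,-1)$ | $(1,1)$ | $(3,3)$ |
| 3 | $\{g_1,g_2\},\ -4$ | $\{g_3\},\ -1$ | $(-4,-1)$ | $(0,-1)$ | $(4,4)$ |

Thus $(\mu_1,\mu_2,\mu_3)=(0,1,4)$. In template $k$, only agent $k$ reaches her threshold in either regular position. This gives [P2], and the other properties can be read from the table.

Now let $n\ge4$ and $s=s(\mathbf n)$. Either $s=2$ or $s$ is the size of a type, so $2\le s\le n-2$. Let $N^+$ be a union of types of size $s$, let $N^-=N\setminus N^+$, and let $D=\{g_1,\dots,g_{s+1}\}$. Number the types within each of $N^-$ and $N^+$ from $1$. Agents of the $r$-th type in $N^-$ have $\beta_i(g)=-r$ for all $g\in D$. Agents of the $r$-th type in $N^+$ have $\beta_i(g)=r+1$ for all $g\in D$. There are two templates.

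- Template 1 has $\pi_1\equiv0$ and offsets $(0,0,1,\dots,1)$.
- Template 2 has $\pi_2(g_j)=j$. Its offsets are $0$ in positions $1,\dots,s+1$, and $2$ in any remaining regular positions.

Agents in $N^-$ have $\mu_i=0$, attained only by template 1. Agents in $N^+$ have $\mu_i\ge2$. Since $|N^-|\ge2$, this gives [P3], and [P1] is clear. In template 1, all $n-1$ regular positions need agents from $N^-$, but $|N^-|\le n-2$. In template 2, the first $s+1$ regular positions need agents from $N^+$, but $|N^+|=s$. This proves [P2]. ∎

### 6.2 From linear rules to weights

Let $e_1,\dots,e_{n-1}$ be the unit vectors of $\mathbb Z^{n-1}$, and let $e_0=0$. A *placement* of a set $G_0$ assigns a position to each item. We write $\langle g\rangle=e_j$ when $g$ is in position $j$. A *rule* is a vector equation
$$
\sum_{g\in G_0}\varphi(g)\langle g\rangle=b,
\qquad\text{where }\varphi:G_0\to\mathbb Z\text{ and }b\in\mathbb Z^{n-1}.
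$$
Given integer weights of total $n$, we call a partition *balanced* if every bundle has weight $1$. The following lemma uses the standard digit encoding.

**Lemma 6.2.** *Let $(\varphi_r,b_r)$, for $r\in[L]$, be rules on $G_0$. Let $G$ consist of $G_0$ and new anchor items $a_0,\dots,a_{n-1}$. One can compute in polynomial time integer weights $w$ with $w(G)=n$ and the following property. A partition is balanced if and only if its bundles can be indexed as $X_0,\dots,X_{n-1}$ with $a_j\in X_j$ so that the resulting placement satisfies all rules. For constant $L$, the weights are bounded by a polynomial in $n$, $|G_0|$, and the largest absolute value in the rules.*

*Proof.* Extend $\varphi_r$ to $G$ by setting $\varphi_r(a_j)=-b_{r,j}$ for $j\ge1$ and choosing $\varphi_r(a_0)$ so that $\varphi_r(G)=0$. Let $\varphi_0$ be the indicator function of the anchors. Put
$$
\Lambda=n+1+\max_{r\in[L]}\sum_{g\in G}|\varphi_r(g)|,
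\qquad
w=\sum_{r=0}^L\Lambda^r\varphi_r .
$$
Then $w(G)=n$, and for every bundle $X$,
$$
w(X)-1=(\varphi_0(X)-1)+\sum_{r=1}^L\Lambda^r\varphi_r(X).
$$
Every coefficient on the right has absolute value less than $\Lambda$. By considering the lowest nonzero coefficient modulo $\Lambda$, we see that the sum vanishes only if all coefficients do.

Hence a partition is balanced exactly when each bundle has one anchor and $\varphi_r(X_j)=0$ for all $r\ge1$ and all $j$. For $j\ge1$, this equation is coordinate $j$ of rule $r$. For $j=0$, it follows from the others because $\varphi_r(G)=0$. The size bounds follow from the formula for $w$. ∎

### 6.3 The programmable core

A *system* is a set of integer linear equations in $0/1$ variables, each of which occurs in some equation. Suppose that a system contains the equation $z_1+\dots+z_\kappa=1$. The *mode* of a solution is the index $k$ with $z_k=1$.

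**Proposition 6.3.** *Given a pattern and such a system $\mathcal E$, one can construct in polynomial time an item set $G\supseteq D$ and integer weights $w$ with $w(G)=n$. The set $G\setminus D$ contains distinct anchors $a_0,\dots,a_{n-1}$, markers $t_{k,j}$ for $k\in[\kappa]$ and $j\in[n-1]$, and a flag $f_u$ for each variable $u$.*

*Say that a partition $(X_0,\dots,X_{n-1})$ with $a_j\in X_j$ encodes a solution of mode $k$ if*

- *every $g\in D$ lies in $X_{\pi_k(g)}$;*
- *$t_{k,j}\in X_j$ for every $j\in[n-1]$, and all other markers lie in $X_0$; and*
- *$f_u\in X_0$ exactly when $u=1$.*

*Then the following statements hold.*

1. *Every balanced partition, suitably indexed, encodes a solution. Every solution is encoded by a balanced partition.*
2. *Suppose that $\kappa=2$, $|D|=3$, and $\mathcal E$ has at most $n-1$ equations. Suppose also that each equation has at most four variables, and that all its numbers have absolute value at most $3$. Then the weights can be bounded by a fixed polynomial in $n$.*

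*Proof.* Assign each equation $E$ a regular position $h(E)$, called its *host*. In the setting of part 2, choose distinct hosts.

Each variable $u$ has a *copy* $c_{u,E}$, hosted at $h(E)$, for every equation $E$ containing it. Each $z_k$ has an additional copy $t_{k,j}$ hosted at every regular position $j$. For each copy $c$, with host $h(c)$, create two *switch items* $c$ and $\bar c$. The flag $f_u$ is the item $\bar c$ for one chosen copy $c$ of $u$.

List the copies of each variable in some order. For every two consecutive copies $c,c'$, create two *link items* $\ell,\ell'$. Let $G_0$ consist of $D$, the switch items, and the link items. Impose the following rules.

- **(R1)** For every copy $c$: $\ \langle c\rangle+\langle\bar c\rangle=e_{h(c)}$.
- **(R2)** For consecutive copies $c,c'$: $\ \langle\ell\rangle=\langle c\rangle+\langle\bar c'\rangle$ and $\langle\ell'\rangle=\langle\bar c\rangle+\langle c'\rangle$.
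- **(R3)** For every equation $E$, written as $\sum_u\gamma_u u=\gamma$: $\ \sum_u\gamma_u\langle c_{u,E}\rangle=\gamma\, e_{h(E)}$.
- **(R4)** For every $g\in D$: $\ \langle g\rangle=\sum_{k:\,\pi_k(g)\ne0}\langle t_{k,\pi_k(g)}\rangle$.

Rule (R1) says that one of $c,\bar c$ is at the host and the other is in the reservoir. Give the copy the value $1$ if $c$ is at the host, and $0$ otherwise.

If consecutive copies have different values, then one right-hand side in (R2) is a sum of two unit vectors, and no position of the link item satisfies the rule. If they have the same value, then both right-hand sides are unit vectors, and the link items can be placed accordingly. So (R2) forces exactly that all copies of a variable agree.

Rule (R3) now says that these common values solve $\mathcal E$. For a solution of mode $k$, rule (R4) reads $\langle g\rangle=e_{\pi_k(g)}$. Thus the placements satisfying all rules correspond to the solutions, with the stated positions of $D$, the markers, and the flags. Lemma 6.2 gives part 1.

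For part 2, we reduce the number of rules to a constant. Each regular position hosts at most $4+2=6$ copies. We use three consequences of the construction.

- Every item occurs in at most six rules: one of type (R1), two of type (R2), and at most three of types (R3) and (R4).
- For each $j$, at most seven rules have a constant vector $b_r$ with $b_{r,j}\ne0$: six of type (R1) and one of type (R3).
- In a placement satisfying all rules, a regular position holds at most $21$ items. It holds at most six switch items and three items of $D$. Each link item shares its position with a switch item of its rule, so the position holds at most twelve link items.

Add $21(n-1)$ *filler items*, which occur in none of (R1)–(R4), and impose the counting rule
$$
\sum_g\langle g\rangle=(21,\dots,21),
$$
where the sum includes the fillers. Every placement satisfying (R1)–(R4) extends to one that satisfies this rule, with unused fillers in the reservoir.

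Number the rules (R1)–(R4) as $1,\dots,L$, where $L=O(n)$. Replace them by the $133$ linear combinations
$$
\sum_{r=1}^L r^p\cdot(\text{rule }r),\qquad p=0,\dots,132 .
$$
The old rules imply these. Conversely, take a placement that satisfies these combinations and the counting rule, and fix a regular position $j$. Let $\varepsilon_r$ be the difference between the two sides of rule $r$ in coordinate $j$. Position $j$ holds $21$ items, so at most $21\cdot6+7=133$ of the $\varepsilon_r$ are nonzero. Moreover, $\sum_r r^p\varepsilon_r=0$ for $p=0,\dots,132$. Any set of at most $133$ columns of this Vandermonde system is linearly independent, as in the usual distance bound for Reed–Solomon codes. Hence every $\varepsilon_r$ is zero, and the old rules hold.

We are left with $134$ rules whose coefficients are polynomial in $n$. Lemma 6.2 completes the proof. ∎

## 7 $\Delta_2^P$-hardness

We start from Krentel's view of an oracle computation as an optimization problem [Kre88], in the following form.

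**Lemma 7.1.** *Let $\mathcal L\in\Delta_2^P$. From an input $I$, one can compute in polynomial time a solvable system $\mathcal E_0$ with distinguished variables $x_1,\dots,x_q,y$ and the following property. Define the score of a solution as $\sum_{r=1}^q2^{q-r}x_r$. Then every maximum-score solution has $y=1$ if $I\in\mathcal L$, and $y=0$ otherwise.*

*Each equation has at most four variables, and all its numbers lie in $\{0,1,2,3\}$. If $\mathcal L\in\Theta_2^P$, then one can take $q=O(\log|I|)$.*

*Proof.* We may assume that the machine for $\mathcal L$ makes exactly $q$ queries to SAT and runs in polynomial time, whatever answers it receives. Build a circuit whose inputs are proposed answers $x_1,\dots,x_q$ and a proposed satisfying assignment for each query. The circuit simulates the machine with these answers and computes its verdict $y$. It also computes a check bit, which is $1$ exactly when every query with answer $1$ is satisfied by its proposed assignment.

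The true answers pass the check with suitable assignments. A lexicographically larger answer string first departs from the true one by declaring an unsatisfiable query satisfiable, so it fails. Hence every passing input of maximum score contains the true answers and yields the true verdict.

Write the circuit with NAND gates. Express a gate with inputs $u,u'$ and output $z$ by the equation $u+u'+2z+z'=3$, where $z'$ is a fresh variable. Finally, require the check bit to equal $1$. ∎

### 7.1 Construction

Fix a nondegenerate profile and its pattern from Lemma 6.1. Obtain $\mathcal E$ from $\mathcal E_0$ by adding new variables $z_1,\dots,z_\kappa,y'$ and the equations
$$
z_1+\dots+z_\kappa=1,\qquad y+y'-z_1=0 .
$$
A solution of $\mathcal E_0$ with $y=0$ extends to every mode, while a solution with $y=1$ extends to mode $1$ only. Let $\mathrm{OPT}$ be the maximum score. Call a template *available* if it is the mode of a solution of score $\mathrm{OPT}$. Thus only template $1$ is available if $I\in\mathcal L$, and all templates are available otherwise.

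We first construct a signed instance.

**Items.** Take the items and weights of Proposition 6.3. For each $r\in[q]$, add $n-1$ *level items* of rank $r$, each of weight zero.

**Parameters.** Let $C=\max_{i,k,j}|U_i(k,j)|$ and $K=2C+1$. Define *bonuses* $\delta_i$ as follows.

| Item | Bonus for agent $i$ |
|---|---|
| $g\in D$ | $\beta_i(g)$ |
| marker $t_{k,j}$ | $o_k(j)$ |
| level item of rank $r$ | $K2^{q-r}$ |
| flag $f_{x_r}$ | $-(n-1)K2^{q-r}$ |
| anchor $a_0$ | $H$ |
| any other item | $0$ |

Here
$$
S=\max_i\sum_{g\ne a_0}|\delta_i(g)|,\qquad H=S+K2^q+C+1,\qquad\Gamma=H+S+C+1 .
$$

**Valuations.** Set $v_i=\Gamma w+\delta_i$. Only items of $D$ are disputed, and $v_i=v_{i'}$ exactly when $\beta_i=\beta_{i'}$. So the instance has the required profile.

### 7.2 Analysis

Let $\tau=\Gamma+K\cdot\mathrm{OPT}$. This number is used only in the analysis. Call a partition *deficient* if one of its bundles is worth less than $\tau-C$ to every agent. Say that a partition has *shape $k$* if its bundles can be indexed so that the markers are placed as for mode $k$ and, for every agent $i$,
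$$
v_i(X_0)>\tau+C
\qquad\text{and}\qquad
v_i(X_j)=\tau+U_i(k,j)\quad\text{for all }j\in[n-1].
$$
The next lemma holds for any pattern, since its proof does not use [P1]–[P3].

**Lemma 7.2.** *Every partition is deficient or has shape $k$ for an available $k$. For every available $k$, some partition has shape $k$.*

*Proof.* The weights are integers with total $n$, so an unbalanced partition has a bundle of weight at most $0$. This bundle is worth at most $H+S<\tau-C$ to everyone, and the partition is deficient.

A balanced partition, with the level items ignored, encodes a solution. Let $k$ be its mode and $\sigma$ its score. Since $\mathrm{OPT}<2^q$, we have $v_i(X_0)\ge\Gamma+H-S>\tau+C$. For $j\ge1$, let $K\lambda_j$ be the total bonus of the flags and level items in $X_j$. The integer $\lambda_j$ is the same for all agents, and
$$
v_i(X_j)=\Gamma+K\lambda_j+U_i(k,j). \tag{7.1}
$$
The flag $f_{x_r}$ lies in a regular bundle exactly when $x_r=0$. Therefore
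$$
\sum_{j=1}^{n-1}\lambda_j\le(n-1)\sum_{r=1}^q2^{q-r}-(n-1)\sum_{r:\,x_r=0}2^{q-r}=(n-1)\sigma. \tag{7.2}
$$
If some $\lambda_j\le\mathrm{OPT}-1$, then $X_j$ is worth at most $\tau-K+C<\tau-C$ to everyone, and the partition is deficient. Otherwise, (7.2) forces $\sigma=\mathrm{OPT}$ and $\lambda_j=\mathrm{OPT}$ for all $j$. Then $k$ is available, and the partition has shape $k$ by (7.1).

Conversely, take a solution of score $\mathrm{OPT}$ and mode $k$, and a balanced partition of $G$ that encodes it. If $x_r=1$, put one level item of rank $r$ in each regular bundle. If $x_r=0$, put all of them with $f_{x_r}$, whose bonus they cancel. Then every $\lambda_j$ equals $\mathrm{OPT}$, so the partition has shape $k$. ∎

**Lemma 7.3.** *The constructed instance has an MMS allocation if and only if $I\in\mathcal L$.*

*Proof.* In a partition of shape $k$, the least valuable bundle for agent $i$ is worth $\tau+\min_jU_i(k,j)\ge\tau-C$. By Lemma 7.2,
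$$
\mathrm{MMS}_i=\tau+\max_{k\text{ available}}\ \min_{j\in[n-1]}U_i(k,j). \tag{7.3}
$$
In particular, no deficient partition is an MMS allocation.

If $I\in\mathcal L$, then only template $1$ is available. By [P1], every share equals $\tau$, and every agent accepts every bundle of a partition of shape $1$.

If $I\notin\mathcal L$, then all templates are available, and $\mathrm{MMS}_i=\tau+\mu_i$. An MMS allocation would have some shape $k$, and the recipients of its regular bundles would contradict [P2]. ∎

*Proof of Theorem 1.1.* Part 1 follows from Lemma 5.1. For part 2, the construction takes polynomial time, has profile $\mathbf n$, and has at most $s(\mathbf n)+1\le d$ disputed items. Lemma 4.1 with $Q>0$ turns it into an equivalent goods instance with the same profile and the same disputed items. By Lemma 7.3, this is a many-one reduction from an arbitrary $\mathcal L\in\Delta_2^P$. Proposition 4.2 gives membership. ∎

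*Proof of Corollary 1.2.* Existence follows because $s(\mathbf n)\ge2$. For hardness, use the profile $(1,1,1)$ when $n=3$ and the profile $(2,n-2)$ when $n\ge4$. Both have $s(\mathbf n)=2$. In the corresponding patterns, the values $\beta_i(g)$ for an item $g$ differ by at most $5$ and $3$, respectively. ∎

## 8 $\Theta_2^P$-hardness for unary values

*Proof of Theorem 1.3.* Membership is Proposition 4.2. For hardness, let $\mathcal L\in\Theta_2^P$, and form $\mathcal E$ as in Section 7.1 with $\kappa=2$ and $q=O(\log|I|)$. Let $n$ be the least integer that is at least $4$ and exceeds the number of equations. Use the pattern for the profile $(2,n-2)$, which has two templates, $|D|=3$, and $C=2$.

Part 2 of Proposition 6.3 applies, so the weights are polynomial in $|I|$. Since $2^q$ is polynomial, so are all bonuses and $\Gamma$. The proof of Lemma 7.3 does not require $n$ to be fixed, so the reduction is correct. Lemma 4.1 turns the instance into one with goods, and keeps both the number of items and the values polynomial. Hence the instance can be written in unary in polynomial time. ∎

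## 9 Approximate maximin shares

### 9.1 $\Delta_2^P$-hardness for $\alpha$ close to one

Given a list of positive integers, let $\operatorname{dist}(B)$ be the distance from $B$ to the nearest subset sum of the list.

**Lemma 9.1.** *Fix a rational $\alpha\in(0,1)$. Given a list of positive integers and nonnegative integers $B,B'$, it is $\Delta_2^P$-hard to decide whether $\operatorname{dist}(B')\le\alpha\operatorname{dist}(B)$.*

*Proof.* Write $\alpha=\xi'/\xi$ with positive integers $\xi,\xi'$. Take the system of Lemma 7.1, and for each variable $u$ add a variable $\bar u$ and the equation $u+\bar u=1$. Call the result the first system. The second system is a copy of it on disjoint variables, with the additional equation $y=1$. The *cost* of a solution is $\sum_r2^{q-r}\bar x_r$, which is $2^q-1$ minus its score. Let $c^*$ be the minimum cost in the first system. Then $I\in\mathcal L$ exactly when the second system has a solution of cost at most $c^*$.

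Set $\omega_u=\xi2^{q-r}$ if $u$ is the variable $\bar x_r$ of the first system, $\omega_u=\xi'2^{q-r}$ if it is that of the second, and $\omega_u=0$ otherwise. Number the equations of both systems together as $E=1,2,\dots$, and write equation $E$ as $\sum_u\gamma_{E,u}u=\gamma_E$. Let $\Lambda=16+2\sum_u\omega_u$. For every variable $u$, the list contains the number
$$
\omega_u+\sum_E\gamma_{E,u}\Lambda^E .
$$
Let $B$ be the sum of $\gamma_E\Lambda^E$ over the first system, and let $B'$ be the same sum over the second.

A sublist corresponds to a $0/1$ assignment. No carries occur in its sum, and the lowest digit is less than $\Lambda/2$. The higher digits agree with those of $B$ exactly when the assignment solves the first system and is zero on the second. In that case, the sum exceeds $B$ by $\xi$ times the cost. In every other case, the sum is more than $\Lambda/2$ away from $B$. Hence $\operatorname{dist}(B)=\xi c^*$.

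By the same argument, $\operatorname{dist}(B')\le\xi'c^*$ exactly when the second system has a solution of cost at most $c^*$. Since $\xi'c^*=\alpha\operatorname{dist}(B)$, the lemma follows. ∎

**The core.** Take the pattern of Lemma 6.1 and add a template $*$ with $\pi_*\equiv0$ and offsets
$$
(\mu_1,\ \mu_2,\ \mu_n+1,\dots,\mu_n+1).
$$
This changes no $\mu_i$. Apply Section 7.1 to the enlarged pattern, with $q=0$ and with $\mathcal E_0$ consisting of the equation $y=0$. All templates are then available. Next, apply Lemma 4.1 with $Q>0$.

We obtain a fixed goods instance $J$ with positive integer values, which we denote by $\bar v_i$. By parts 1 and 2 of Lemma 4.1, Lemma 7.2 holds for $J$ once $\tau$ is increased by $mQ$. From now on, $\tau$ denotes this new constant. As in (7.3), agent $i$ has share $\tau+\mu_i$ in $J$. Define
$$
\alpha_0=1-\frac1{16(\tau+C)} .
$$

**The reduction.** Fix a rational $\alpha\in[\alpha_0,1)$. Take an instance of the problem in Lemma 9.1 whose list has total $Z$. Put
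$$
\rho_j=(1-\alpha)(\tau+\mu_j)\quad(j=1,2),\qquad
\varepsilon=\frac{\rho_1}{16},\qquad
\eta=\frac{\varepsilon}{Z+B+B'} .
$$
Then $0<\rho_1\le\rho_2\le1/16$. Modify $J$ as follows, in the same way for all agents.

- For each number $p$ in the list, add a *puzzle good* of value $\eta p$.
- For each $k\ne *$, subtract $\eta B$ from the value of $t_{k,1}$ and $\eta(Z-B)$ from that of $t_{k,2}$.
- Subtract $\rho_1+\eta B'$ from the value of $t_{*,1}$ and $\rho_2+\eta(Z-B')$ from that of $t_{*,2}$.

Let $v_i$ be the new valuations, and extend $\bar v_i$ by zero to the puzzle goods. There are at most four templates, so the absolute changes sum to at most $\rho_1+\rho_2+9\varepsilon<1/4$. Thus all values stay positive, and for every agent $i$ and bundle $X$,
$$
|v_i(X)-\bar v_i(X)|<\tfrac14,\qquad|\mathrm{MMS}_i-(\tau+\mu_i)|<\tfrac14 . \tag{9.1}
$$

Deficiency and shape now refer to the restriction of a partition to $J$. Suppose that the puzzle goods in $X_1$ correspond to a subset sum $P$. In shape $k\ne *$,
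$$
v_i(X_1)=\tau+U_i(k,1)+\eta(P-B),\qquad v_i(X_2)\le\tau+U_i(k,2)+\eta(B-P). \tag{9.2}
$$
In shape $*$,
$$
v_i(X_1)=\alpha(\tau+\mu_1)+\eta(P-B'),\qquad v_i(X_2)\le\alpha(\tau+\mu_2)+\eta(B'-P). \tag{9.3}
$$
Both inequalities are equalities when $X_2$ contains all the other puzzle goods.

**Lemma 9.2.** *If $\mu_i\le\mu_2$, then $\mathrm{MMS}_i=\tau+\mu_i-\eta\operatorname{dist}(B)$.*

*Proof.* Let $k\ne *$ be the template given by [P3]. Take a partition of shape $k$, put a sublist whose sum is nearest to $B$ in $X_1$, and put the remaining puzzle goods in $X_2$. By (9.2), the smaller of these two bundles has the claimed value. By [P3] and (9.1), every other bundle is worth more than $\tau+\mu_i+3/4$. This proves the lower bound.

For the upper bound, (9.2) shows that no partition of shape $k$ does better. Since $\operatorname{dist}(B)\le B$, the claimed value is at least $\tau+\mu_i-\varepsilon$. In shape $*$, we have
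$$
v_i(X_1)\le\tau+\mu_1-\rho_1+\varepsilon<\tau+\mu_i-\varepsilon .
$$
By Lemma 7.2 and [P3], every remaining partition has a bundle of $\bar v_i$-value at most $\tau+\mu_i-1$. Its $v_i$-value is less than $\tau+\mu_i-3/4$. ∎

**Lemma 9.3.** *An $\alpha$-MMS allocation exists if and only if $\operatorname{dist}(B')\le\alpha\operatorname{dist}(B)$.*

*Proof.* Let $(A_1,\dots,A_n)$ be an $\alpha$-MMS allocation. By (9.1) and the choice of $\alpha_0$,
$$
\bar v_i(A_i)>\alpha(\tau+\mu_i)-\tfrac12\ge\tau+\mu_i-\tfrac9{16}.
$$
Integrality gives $\bar v_i(A_i)\ge\tau+\mu_i$ for all $i$. So the allocation is not deficient, and by [P2] it has shape $*$.

The recipient $i$ of $X_1$ has $\mu_i\le\mu_1$, and the recipient $i'$ of $X_2$ has $\mu_{i'}\le\mu_2$. These agents are distinct, and $\mu_1,\mu_2$ are the two smallest thresholds. Hence $\mu_i=\mu_1$ and $\mu_{i'}=\mu_2$. Lemma 9.2 and (9.3) now show that both $P-B'$ and $B'-P$ are at least $-\alpha\operatorname{dist}(B)$. Thus $\operatorname{dist}(B')\le\alpha\operatorname{dist}(B)$.

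Conversely, let $P$ be a subset sum with $|P-B'|\le\alpha\operatorname{dist}(B)$. Take a partition of shape $*$ with the corresponding puzzle goods in $X_1$ and the others in $X_2$. Give $X_1$ to agent $1$ and $X_2$ to agent $2$. By (9.3) and Lemma 9.2, both receive at least an $\alpha$ fraction of their shares. Every other bundle has $\bar v_i$-value at least $\tau+\mu_n+1$ for all $i$, so by (9.1) every agent accepts it. ∎

*Proof of Theorem 1.4.* The case $\alpha=1$ is Theorem 1.1. For $\alpha\in[\alpha_0,1)$, the reduction takes polynomial time, and it preserves the profile and the disputed goods of $J$. Hardness follows from Lemmas 9.1 and 9.3, and membership from Proposition 4.2. ∎

### 9.2 co-NP-hardness for every nontrivial $\alpha$

We turn a minimal counterexample into a gadget, in the spirit of the argument of Kratochvíl, Savický, and Tuza [KST93] for satisfiability with bounded occurrences.

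*Proof of Theorem 1.5.* Suppose that a counterexample exists. Then $n\ge3$ by Lemma 5.1. Choose one with the fewest nonzero valuations, and let agent $1$ have a nonzero valuation. Let $\mathcal F$ be the family of sets $X\subseteq M$ such that $M\setminus X$ can be divided among agents $2,\dots,n$ so that each receives an $\alpha$ fraction of her share. By minimality, replacing $v_1$ by zero gives a yes-instance, so $\mathcal F$ is nonempty. For a valuation $v$ on $M$, let $\Phi(v)=\max_{X\in\mathcal F}v(X)$.

We will give agent $1$ a new valuation $v$ on $M$ and add *private* goods, which the other agents value at zero. If agent $1$ values the private goods at $Y$ in total, then an $\alpha$-MMS allocation exists exactly when
$$
\Phi(v)+Y\ge\alpha\,\mathrm{MMS}_1 . \tag{9.4}
$$

**Normalization.** In the counterexample, $\Phi(v_1)<\alpha\,\mathrm{MMS}_1$. Let $(P_1,\dots,P_n)$ be a witness of agent $1$. By scaling and then lowering values, we obtain a nonnegative $v$ with $v(P_j)=1$ for all $j$ and $\Phi(v)<\alpha$.

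Perturb $v$, keeping it rational and preserving these properties, so that two disjoint sets have equal value only if both are unions of bundles $P_j$. This is possible because, for any other disjoint pair $X,X'$, the function $v(X)-v(X')$ is nonconstant on the polytope $\{v\ge0: v(P_j)=1\text{ for all }j\}$. So we need only avoid finitely many hyperplanes. Set
$$
Y^*=\frac{n(\alpha-\Phi(v))}{n-\alpha},\qquad\theta=1+\frac{Y^*}n .
$$
Then $\Phi(v)+Y^*=\alpha\theta$ and $1<\theta<2$.

**The gadget.** For a collection of private goods with total value $Y^*$, a *split* is a partition of these goods and $M$ into $n$ bundles, each worth $\theta$ to agent $1$. A collection of $n$ equal goods has a split. Choose a collection that has a split and has as few goods as possible.

Its goods have positive values. In every split they lie in different bundles, since otherwise two could be merged. In particular, their values are rational. There are at least two of them: otherwise a split would contain two disjoint subsets of $M$ of the non-integer value $\theta$, contrary to the choice of $v$. Let $\nu$ be a common denominator of $\theta$ and all values of agent $1$, and let $\varepsilon=1/(3\nu)$.

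**The reduction.** Take an instance of the NP-complete problem Partition [GJ79], consisting of positive integers $p_1,\dots,p_m$ with sum $2T$. Lower two private goods by $\varepsilon$ each, and add private goods of values $\varepsilon p_r/T$ for $r\in[m]$. The total private value remains $Y^*$.

The value of any bundle changes by at most $2\varepsilon<1/\nu$. Hence a split of the new collection restricts to a split of the old one. In it, the two lowered goods lie in different bundles, and each of these bundles needs added goods of value exactly $\varepsilon$. So the new collection has a split exactly when the Partition instance is a yes-instance.

Let $\gamma=\varepsilon/T$. All values of agent $1$, as well as $\theta$, are multiples of $\gamma$. Therefore, if there is no split, her share is at most $\theta-\gamma$.

Finally, multiply all private values by $1-\alpha\gamma/Y^*$, which lies in $(0,1)$ because $Y^*\ge2/\nu$. This removes a total value of $\alpha\gamma$, so (9.4) becomes $\mathrm{MMS}_1\le\theta-\gamma$. For a no-instance of Partition, this inequality holds. For a yes-instance, no bundle of the split contains all the private goods, so each bundle loses less than $\alpha\gamma\le\gamma$, and the inequality fails. This is a polynomial-time reduction from the complement of Partition. ∎

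## 10 Results in the Chores Setting

*Proof of Theorem 1.6.* Lemma 5.1 and Proposition 4.2 hold for signed instances, and hence for chores. The reductions of Sections 7 and 8 first produce a signed instance. Applying Lemma 4.1 with $Q<0$ gives an equivalent chores instance with the same profile, the same disputed items, and the same differences between agents' values. Polynomially bounded values remain polynomially bounded. ∎

## 11 Future Directions

Theorems 1.4 and 1.5 leave a range of $\alpha$ in which we prove co-NP-hardness but not $\Delta_2^P$-hardness. It would be interesting to know whether the problem is $\Delta_2^P$-complete throughout this range, or becomes easier just above the existence threshold. A second question is how the best guaranteed approximation ratio depends on the number of disputed goods.
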